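# Minimum-Cost Dynamic Matching on Arbitrary Graphs with Heterogeneous Patience

Claude

*Autonomous unpublished manuscript*

A platform that keeps agents waiting finds better matches, but loses the agents whose patience runs out. For the objective of minimizing matching costs plus abandonment penalties, Aouad and Sarıtaç (2022) gave a 3-approximation when costs are metric and all agents abandon at the same rate. We remove both restrictions, at a polylogarithmic price.

Consider $n$ types with Poisson arrivals, type-specific exponential patience, and arbitrary symmetric nonnegative matching costs. Assume only that the penalties of two types differ by at most the cost of matching them, which is automatic for equal penalties. We construct a policy whose cost is within a factor $O(\log^5(n\Delta))$ of the optimal online cost, with no additive term. Here, $\Delta$ is two plus the expected number of arrivals during the longest mean sojourn. The policy is computed in polynomial time and uses $\mathrm{poly}(n,\Delta)$ arithmetic operations per arrival on average.

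Unless P = NP, the optimal cost cannot be approximated within $o(\log n)$, even for equal penalties. Without the assumption on penalties, it cannot be approximated within $\Delta^{1/8}$.

*Key words*: dynamic matching; abandonment; approximation algorithms; congestion approximators.

## 1. Introduction

Kidney exchanges and car-pooling platforms are often judged by what they lose: the patients who leave without a transplant, or the riders who cancel. In a well-run market, these losses are a small fraction of the volume. A guarantee on total reward says little about them, because a policy that collects half of the optimal reward may lose far more agents than necessary.

Aouad and Sarıtaç (2022) therefore studied cost minimization as a separate problem. Their model allows any graph and any abandonment rates, but their 3-approximation requires metric costs and a common abandonment rate. The first condition excludes general compatibility graphs. The second excludes markets in which patient agents can be kept in stock for impatient ones. In both cases, the optimal cost depends on how well the market absorbs random imbalances between groups of types, an effect that their linear program misses.

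We show that a family of cut inequalities captures this effect on every graph, up to a polylogarithmic factor, and that solutions of these inequalities can be implemented online.

### 1.1. Preview of main results

*LP benchmark.* Section 3 adds *fluctuation constraints* to the linear program of Aouad and Sarıtaç. They state that an imbalance between two groups of types must be stored in queues, matched elsewhere, or lost. The original program can be off by a factor $\Omega(\sqrt\Delta)$ on two types.

*Approximation algorithm.* Any solution of the new program can be turned into a policy that increases each match rate by a factor of at most $1+\epsilon$ and the total abandonment rate by a polylogarithmic factor (Theorem 2). This gives an $O(\log^5(n\Delta))$-approximation when penalties differ by at most the matching cost (Theorem 1). In particular, it approximates the minimum rate of unmatched agents on every compatibility graph, for all arrival and abandonment rates. To our knowledge, no polylogarithmic guarantee was known for that problem.

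The main difficulty comes from thin markets. Keeping one spare agent of every type can cost $n$ times the optimum, so the policy must work with queues that are usually empty. It gives each waiting agent a distribution over partner types and departure times, and revises these distributions at dyadic time scales.

*Negative results.* A logarithmic loss is unavoidable for equal penalties, and a polynomial loss is unavoidable for unrestricted penalties (Theorem 3). Both statements concern the optimal value and hold with $\Delta\le\mathrm{poly}(n)$.

### 1.2. Related literature

*Reward maximization.* The model is due to Aouad and Sarıtaç (2022) and Collina et al. (2020). Arnosti et al. (2026) obtain the optimal competitive ratio $1/2$ on general graphs. AmaniHamedani et al. (2024) beat $1-1/e$ against the online optimum when only one side waits. These ratios do not transfer to costs.

*Costs and losses.* Akbarpour et al. (2020) study losses on random graphs, and Kohlenberg and Gurvich (2025) derive scaling laws for a single two-sided queue. AmaniHamedani et al. (2025) give bicriteria schemes for a constant number of queues and for fixed-dimensional Euclidean networks. Their schemes may lose an $\epsilon$ fraction of the throughput. Mari et al. (2022) obtain constant ratios for Poisson arrivals in a metric with a common linear delay cost.

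On general networks, Aveklouris et al. (2025) prove asymptotic optimality in bipartite markets. He et al. (2026) bound the additive regret, with a bound independent of market size under a general position condition. Our guarantee is multiplicative and needs no such condition.

*Techniques.* The active/passive variables come from Aouad and Sarıtaç. We use the decomposition trees of Räcke (2008) as congestion approximators, in the terminology of Sherman (2013), and the round-or-cut method of Carr et al. (2000). Dyadic cancellation of imbalances goes back to Ajtai et al. (1984); see Kanoria (2022) for a dynamic spatial version. Tsitsiklis and Xu (2017) relate graph expansion to delay. Yan and Varma (2026) rule out a PTAS for throughput by reserving suppliers along a vertex cover, and our hardness instances use the same kind of gadget.

## 2. Modeling Approach

*Agents.* There is a set $\mathcal T$ of $n$ types. Type-$i$ agents arrive according to independent Poisson processes of rates $\lambda_i>0$. Each stays for an independent exponential time of rate $\mu_i>0$, unless matched earlier. We write
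$$\lambda(S)=\sum_{i\in S}\lambda_i,\qquad \Lambda=\lambda(\mathcal T),\qquad \Delta=2+\frac{\Lambda}{\min_i\mu_i}.$$

*Policies and costs.* Matching two present agents of types $i,j$ costs $c(i,j)=c(j,i)\in[0,\infty]$, where $i=j$ is allowed. A type-$i$ agent who leaves unmatched costs $p_i\ge0$. Finite parameters are rational, and the system starts empty.

A policy may randomize. It sees neither future arrivals nor unexpired sojourn times. To *discard* an agent means never to match it. If $C_t^\pi$ is the cost of policy $\pi$ up to time $t$, we set $c^\pi=\limsup_t \mathbb E[C^\pi_t]/t$ and $\mathrm{OPT}=\inf_\pi c^\pi$. We define $c_M^\pi$ and $c_A^\pi$ in the same way from matching costs alone and from penalties alone.

## 3. Linear Programming Benchmark

Let $x_{ij}$ be the rate of matches between an *active* type-$i$ agent and a *passive* type-$j$ agent, who arrived later. Let $r_i$ be the rate of unmatched type-$i$ agents, so that $m_i=r_i/\mu_i$ is the mean queue length. For $f\in\{-1,0,1\}^{\mathcal T}$ with support $S_f$, define
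$$\partial(f)=\sum_i r_i|f_i|+\sum_{i,j}x_{ij}|f_i+f_j|.$$
This is the rate at which departures move the signed total of the queues. Put $\chi(v)=\min\{v,\sqrt v\}$.

The program (FB) minimizes $\sum_{i,j}c(i,j)x_{ij}+\sum_ip_ir_i$ over $x,r\ge0$, with $x_{ij}=0$ when $c(i,j)=\infty$, subject to
$$r_i+\sum_jx_{ij}+\sum_jx_{ji}=\lambda_i\qquad\forall i,\tag{1}$$
$$x_{ij}\le\lambda_jm_i\qquad\forall i,j,\tag{2}$$
$$\theta\,\partial(f)+\sum_{i\in S_f}\min\{\lambda_i\theta,m_i\}\ge\tfrac16\chi\big(\theta\lambda(S_f)\big)\qquad\forall f,\ \forall\theta>0.\tag{3}$$
Constraints (1)–(2) form the benchmark of Aouad and Sarıtaç. Each constraint (3) is equivalent to finitely many linear inequalities.

**Lemma 1.** *For every policy $\pi$ of finite cost, (FB) has a feasible solution with value at most $c^\pi$, matching cost at most $c_M^\pi$, and penalty cost at most $c_A^\pi$.*

*Proof.* Let $X_i(t)$ count the unmatched type-$i$ agents present, so that $\mathbb EX_i(t)\le\lambda_i/\mu_i$. Take a sequence of horizons along which the expected match rates converge to some $x_{ij}$ and the time averages of $\mathbb EX_i$ converge to some $m_i$. Abandonments then occur at rate $r_i=\mu_im_i$. The cost bounds and (1) follow. Every match counted by $x_{ij}$ involves a type-$j$ agent who found $X_i\ge1$ on arrival, which gives (2).

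For (3), let $Z$ be the sum of $f_i$ over the arrivals in a window $(s,s+\theta]$. It equals the change in $\sum_if_iX_i$, plus $f_i+f_j$ for each match, plus $f_i$ for each abandonment. The quantity $|X_i(s+\theta)-X_i(s)|$ is at most $X_i(s)+X_i(s+\theta)$. It is also at most the number of type-$i$ arrivals and departures in the window. Averaging over $s$ gives
$$\mathbb E|Z|\le\theta\,\partial(f)+2\sum_{i\in S_f}\min\{\lambda_i\theta,m_i\}.$$
Let $v=\theta\lambda(S_f)$, and let $W$ be the difference of two independent copies of $Z$. Then $\mathbb EW^2=2v$ and $\mathbb EW^4=2v+12v^2$. By Hölder's inequality,
$$\mathbb E|Z|\ge\tfrac12\mathbb E|W|\ge\frac{v}{\sqrt{1+6v}}\ge\tfrac13\chi(v).\qquad\square$$

*Remark: The new constraints are needed.* Take two types with $\lambda_1=\lambda_2=\mu_2=1$, $\mu_1=\mu\le1$, zero matching costs and unit penalties. The solution $x_{12}=1/(1+\mu)$, $r_1=r_2=\mu/(1+\mu)$ satisfies (1)–(2) and costs at most $2\mu$. For $f=(1,-1)$, however, (1)–(2) imply $\partial(f)=2(r_2+2x_{22})\le6r_2$. Constraint (3) with $\theta=1/\mu$ then gives $\mathrm{OPT}\ge\sqrt\mu/30$. The original benchmark therefore has gap $\Omega(\sqrt\Delta)$, even for metric costs.

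## 4. Approximation Algorithm for Cost Minimization

Of the conditions imposed by Aouad and Sarıtaç, we keep only the following.

**Assumption 1.** *For all $i,j\in\mathcal T$, we have $|p_i-p_j|\le c(i,j)$.*

For $\epsilon\in(0,1/2]$, let
$$K_\epsilon=\epsilon^{-2}\log^2(2n)\,\log^2\Delta\,\log(n\Delta).$$
All implicit constants are universal.

**Theorem 1.** *Under Assumption 1, one can compute in polynomial time a randomized policy $\pi$ with*
$$c^\pi\le O(K_{1/2})\cdot\mathrm{OPT},$$
*together with an estimate of $\mathrm{OPT}$ within the same factor. The policy uses $\mathrm{poly}(n,\Delta)$ arithmetic operations per arrival on average.*

*If all penalties are equal, one can also obtain $c^\pi\le(1+\epsilon)c_M^{\pi'}+O(K_\epsilon)c_A^{\pi'}$ for all policies $\pi'$ simultaneously, with running times polynomial in $1/\epsilon$.*

The theorem follows from a rounding result that involves no costs.

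**Theorem 2.** *Given $\epsilon\in(0,1/2]$ and $x,r\ge0$ satisfying (1)–(2), a polynomial-time algorithm returns either a violated constraint (3) or a policy with the following properties:*

1. *Every pair of types is matched at a rate of at most $1+\epsilon$ times its rate under $x$.*
2. *The total rate of unmatched agents is $O(K_\epsilon)\sum_ir_i$.*

The proof has four steps.

*Step 1: Capacity networks.* For each time scale, we describe the imbalances that the solution can absorb. Polynomially many constraints (3) certify that this capacity is large.

*Step 2: Rolling plans.* The policy maintains a fractional plan. It repeatedly postpones the errors of this plan and merges them with other errors.

*Step 3: Concentration.* With high probability, the merged errors fit within the capacity offered by the agents actually waiting.

*Step 4: Accounting.* We bound the losses and deduce both theorems.

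### 4.1. Step 1: Capacity networks

Summing (1) and using (2) gives
$$\sum_ir_i\ge\Lambda/(2\Delta).\tag{4}$$

*Orientation.* For each pair $i\ne j$, name the types so that $m_i/\lambda_i\ge m_j/\lambda_j$, and move the flow $x_{ji}$ onto $x_{ij}$. This does not affect (1) or (3). It weakens (2) to $x_{ij}\le2\lambda_jm_i$.

*Slots.* Divide time into slots of length $\delta$, where $1-e^{-\Lambda\delta}=1/\Delta$. Only the first arrival of a slot is considered, and the others are discarded. A slot then brings a type-$j$ agent with probability $\sigma\lambda_j$, where $\sigma=1/(\Lambda\Delta)\le\delta$.

Until Step 4, we multiply $\lambda,x,r$ by $\sigma$ and leave $m$ unchanged. Rates thus become probabilities per slot, and (3) keeps its form. Slots are grouped into independent *epochs* of $H=2^L$ slots, with $\Delta^2\le H<2\Delta^2$.

*Waiting times.* Let $K$ be an integer equal to a large constant times $K_\epsilon$. Define $a_i=\sum_jx_{ij}$. Types with $a_i=0$ never wait and are omitted from sums over active types. For the others, put
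$$w_i(j)=x_{ij}/a_i,\qquad\tau_i=\lceil Km_i/a_i\rceil.$$
We write $w_i(S)$ and $x_i(S)$ for sums over $j\in S$. Since $a_i\le2m_i/\Delta\le m_i$, we have
$$\tau_i\ge K,\qquad a_i\tau_i\le2Km_i,\qquad w_i(j)/\tau_i\le2\lambda_j/K.\tag{5}$$
By the orientation, $x_{ij}>0$ implies $\tau_i\ge Km_i/\lambda_i\ge Km_j/\lambda_j$.

*Networks.* Fix a scale $T\in\{1,2,4,\dots,H/2\}$. Call $i$ *quick* if $\tau_i<T$, and *slow* otherwise. Define
$$g_j=Tr_j+\sum_kx_{jk}\min\{T,\tau_j\}+\sum_ix_{ij}\min\{T,\tau_i\}.$$
The preceding inequality and (1) give $g_j\ge\min\{\lambda_jT,Km_j\}$. For $f\in\mathbb R^{\mathcal T}$ and $S\subseteq\mathcal T$, let
$$C_T(f)=\sum_jg_j|f_j|+T\sum_{i\text{ quick}}\sum_jx_{ij}|f_i+f_j|,$$
$$D_T(S)=\sum_{j\in S}g_j+T\sum_{i\text{ quick}}\sum_jx_{ij}\,|\mathbf 1_S(i)-\mathbf 1_S(j)|.$$
The term $g_j$ measures the imbalance that can be stored or discarded at $j$. The other terms measure what can be passed along edges within $T$ slots. The next lemma is proved in Appendix A.1.

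**Lemma 2.** *One can compute in polynomial time families $\mathcal F_T\subseteq\{-1,0,1\}^{\mathcal T}$ and $\mathcal S_T\subseteq2^{\mathcal T}$, of size $\mathrm{poly}(n)$, with the following properties for some $\alpha=O(\log 2n)$.*

*(a) If $|\langle f,\xi\rangle|\le C_T(f)$ for all $f\in\mathcal F_T$, then $|\langle f,\xi\rangle|\le\alpha C_T(f)$ for all $f\in\mathbb R^{\mathcal T}$.*

*(b) If $|\sum_{j\in S}\zeta_j|\le D_T(S)$ for all $S\in\mathcal S_T$, then $\big|\sum_j\zeta_j|f_j|\big|\le\alpha C_T(f)$ for all $f\in\mathbb R^{\mathcal T}$.*

For every scale $T$ and every $f\in\mathcal F_T$, the algorithm tests (3) with $\theta=T/K$. The right-hand side is rounded down to a fixed rational of polynomial length that is at least $\frac17\chi(\theta\lambda(S_f))$. If a test fails, the algorithm returns that constraint. From now on, we assume that all tests pass.

**Lemma 3.** *For $f\in\mathcal F_T$ and $v=T\lambda(S_f)$, we have $C_T(f)\ge\frac1{14}\min\{v,\sqrt{Kv}\}$. For every $S$ and $v=T\lambda(S)$, we have $D_T(S)\ge\frac16\min\{v,K\}$.*

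*Proof.* Applying $|f_i+f_j|\le|f_i|+|f_j|$ to slow types shows that $C_T(f)\ge T\partial(f)$. Also, $C_T(f)\ge\sum_{j\in S_f}\min\{\lambda_jT,Km_j\}$. The sum of these two bounds is $K$ times the left-hand side of the tested constraint, which proves the first claim.

For the second, let $\mathrm{in}=\sum_{i\in S}x_i(S)$ and $\mathrm{out}=\lambda(S)-2\,\mathrm{in}$. The latter counts the discards in $S$ and the flows with exactly one endpoint in $S$. Hence $D_T(S)\ge T\cdot\mathrm{out}$. Since $x_i(S)\le\min\{\lambda_i,2\lambda(S)m_i\}$, we also have
$$g_i\ge x_i(S)\min\{T,K/(2\lambda(S))\}.$$
Summing over $i\in S$ and combining the two bounds gives $3D_T(S)\ge\lambda(S)\min\{T,K/(2\lambda(S))\}$. $\square$

### 4.2. Step 2: Rolling plans

The policy keeps a *pool* of waiting agents and ignores their abandonments. If it selects an agent who has already left, the arriving partner is discarded. Let $X_i(u)$ be the number of type-$i$ agents in the pool at the start of slot $u$.

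*Plans.* A plan consists of two kinds of entries. The number $r_j(t)$ is the probability of discarding a type-$j$ arrival in slot $t$. For $s<t$, the number $y_{ij}(s,t)$ is the planned probability that a type-$i$ agent enters in slot $s$ and meets a type-$j$ arrival in slot $t$. The initial, or *nominal*, values are
$$r_j(t)=r_j,\qquad y_{ij}(s,t)=x_{ij}\rho_i(t-s),\qquad\text{where }\rho_i(d)=\tfrac1{\tau_i}\big(1-\tfrac1{\tau_i}\big)^{d-1}.$$
Write $Y_i(s)=\sum_{j,t}y_{ij}(s,t)$.

An agent $\omega$ of type $i$ who enters in slot $s$ takes the entries $y_\omega(j,t)=y_{ij}(s,t)$ as its schedule. At the start of slot $u$, its remaining mass and conditional schedule are
$$M_\omega=\sum_j\sum_{t\ge u}y_\omega(j,t),\qquad q_\omega(j,t)=y_\omega(j,t)/M_\omega.$$

Each epoch starts with fictitious agents, called *phantoms*, who carry nominal schedules with $s=-1$. The number of type-$i$ phantoms is $a_i\tau_i$, rounded randomly and independently so as to preserve its mean. An arrival matched to a phantom is discarded.

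We maintain the invariant
$$\text{every entry is within a factor }1\pm\epsilon\text{ of its nominal value.}\tag{6}$$

*Playing a slot.* A type-$j$ arrival in slot $u$ is handled in one of three ways:

- it is matched with $\omega$ with probability $q_\omega(j,u)/\lambda_j$;
- it enters the pool with probability $Y_j(u)/\lambda_j$;
- it is discarded with probability $r_j(u)/\lambda_j$.

These probabilities must sum to one. To track this requirement, define at the start of slot $u$, for each $t\ge u$, the forecast
$$\Phi_j(t)=r_j(t)+Y_j(t)+\sum_i\sum_{s=u}^{t-1}y_{ij}(s,t)+\sum_{\omega\text{ in the pool}}q_\omega(j,t).$$
We need $\Phi(u)=\lambda$ when slot $u$ is played. Initially, phantoms contribute $\sum_ix_{ij}(1-1/\tau_i)^t$ in expectation. Thus $\mathbb E\Phi(t)=\lambda$ by (1).

*Forecast errors.* The *events* of slot $u$ are the entry of a type-$i$ agent, for each $i$, and the exit of $\omega$, for each $\omega$. They are mutually exclusive. Let $P(E)$ be the probability of event $E$ given the past. By (6),
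$$P(\text{entry of type }i)\in\big[\tfrac12a_i,\tfrac32a_i\big],\qquad P(\text{exit of a given type-}i\text{ agent})\in\big[\tfrac1{3\tau_i},\tfrac3{\tau_i}\big].\tag{7}$$
For $t>u$, playing slot $u$ changes $\Phi_j(t)$ by
$$\sum_Ez_E(j,t)\,\big(\mathbf 1_E-P(E)\big).$$
Here $z_E(j,t)=y_{ij}(u,t)/Y_i(u)$ for an entry, and $z_E(j,t)=-q_\omega(j,t)/(1-P(E))$ for an exit. Up to sign, each coefficient is a schedule entry divided by the mass remaining after slot $u$. For an event concerning type $i$, (6) therefore gives
$$|z_E(j,t)|\le3w_i(j)\rho_i(t-u).\tag{8}$$
We treat the presence of each possible phantom as an independent entry event of slot $-1$. The initial deviation $\Phi(t)-\lambda$ then has the same form.

Let $\eta(t)\in\mathbb R^{\mathcal T}$ be the sum of these changes to $\Phi(t)$ over the slots $-1\le u<t$. It is known at the start of slot $t$.

*Postponing errors.* Let $I\subset[0,H)$ be a dyadic interval of $T<H$ slots, with parent $I^+$. For a dyadic interval $I'$, let $J(I')$ be its translate by $2(|I'|-1)$. Define
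$$\xi_I=\sum_{t\in I}\eta(t),\qquad\psi_I=\frac{\mathbf 1_{J(I^+)}}{2T}-\frac{\mathbf 1_{J(I)}}{T}.$$
Let $u$ be the last slot of $I$. Then $\psi_I$ is supported in $[u+T-1,u+5T)$ and sums to zero. Moreover, $|\psi_I|\le1/T$, and its partial sums lie in $[-1,0]$.

At the start of slot $u$, we will add $\psi_I(t)\xi_I$ to every $\Phi(t)$. This moves the error $\xi_I$ to a later and longer interval, where it merges with the error of the sibling of $I$.

To do so, we seek an *adjustment*, meaning a representation
$$\xi_I=\sum_jR_je_j+\sum_{i,j}(A_{ij}e_i+B_{ij}e_j)$$
with $|R_j|\le\gamma Tr_j$ and the following bounds:

- For quick $i$, we have $A_{ij}=F_{ij}+A'_{ij}$ and $B_{ij}=F_{ij}+B'_{ij}$, where $|F_{ij}|\le\gamma Tx_{ij}$ and $|A'_{ij}|,|B'_{ij}|\le\gamma\tau_ix_{ij}$.
- For slow $i$, we have $|A_{ij}|\le\gamma Tx_{ij}$ and $|B_{ij}|\le\gamma TX_i(u)w_i(j)/\tau_i$.

The last bound uses the agents actually in the pool. We set $\gamma=\epsilon/(10C_0L)$, where $C_0$ is the universal constant in the next lemma, proved in Appendix A.2.

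**Lemma 4.** *Suppose that (6) holds and $\xi_I$ has an adjustment. The plan can be modified so that $\Phi(t)$ increases by $\psi_I(t)\xi_I$ for all $t\ge u$. Each entry changes by at most $C_0\gamma$ times its nominal value. No entry is changed by more than ten intervals of the same length.*

**Algorithm 1: One epoch of the rolling-plan policy**

> Create the nominal plan and the phantoms. For $u=0,\dots,H-1$:
> 1. For each dyadic interval $I$ with $|I|<H$ that ends at $u$, find an adjustment of $\xi_I$ and apply Lemma 4. If none exists, *abort*: discard the pool and all remaining arrivals of the epoch.
> 2. Play slot $u$.
>
> At the end of the epoch, discard the pool.

**Lemma 5.** *Until the policy aborts, (6) holds and $\Phi(u)=\lambda$ whenever slot $u$ is played.*

*Proof.* Each entry is modified at most $10L$ times, so (6) follows by induction. Since $\xi_{I^+}$ is the sum over the two children of $I^+$, the sum $\sum_I\psi_I(u)\xi_I$ telescopes over scales. The top term vanishes because $J([0,H))$ starts after the epoch. The bottom term is $-\eta(u)$. Every $I$ with $\psi_I(u)\ne0$ has already been processed, so $\Phi(u)=\lambda+\eta(u)-\eta(u)$. $\square$

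### 4.3. Step 3: Concentration

Fix a scale $T$, a slot $t$, and sets $S,P_0\subseteq\mathcal T$. Define
$$\phi_i(u)=\mathbf 1_{P_0}(i)\,w_i(S)\frac{T}{T+\tau_i}\exp\Big(-\frac{t-u}{12(T+\tau_i)}\Big),$$
$$b=\min\{1,2T\lambda(S)/K\},\qquad V=T\sum_{i\in P_0}x_i(S).$$
By (5), $\phi_i(u)\le b$ for $u\le t$. The following bound allows for the dependence of the plan on earlier events. It is proved in Appendix A.3.

**Lemma 6.** *Let $N=\sum_{u=-1}^{t-1}\sum_Ez_E(\mathbf 1_E-P(E))$. Suppose that each coefficient is determined before its slot is played, and that $|z_E|\le\phi_i(u)$ when $E$ is an event of slot $u$ concerning type $i$. For $\ell\ge1$, with probability at least $1-2e^{-\ell}$, either the policy aborts before slot $t$ or*
$$|N|=O\big(\sqrt{bV\ell}+b\ell\big).$$

**Lemma 7.** *An epoch aborts with probability at most $\Delta^{-2}$.*

*Proof.* Take $\ell=O(\log(n\Delta))$ large enough for a union bound over all intervals and all members of $\mathcal F_T$ and $\mathcal S_T$. We may assume $K\ge\ell$. Fix an interval $I$ of length $T$ ending at slot $t$.

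*The error is small.* Let $f\in\mathcal F_T$, $S=S_f$, $P_0=\mathcal T$ and $v=T\lambda(S)$. By (8), $\langle f,\xi_I\rangle$ has the form in Lemma 6, with coefficients bounded by
$$3w_i(S)\sum_{t'\in I,\ t'>u}\rho_i(t'-u)\le3w_i(S)\min\Big\{1,\frac T{\tau_i}\Big\}\Big(1-\frac1{\tau_i}\Big)^{(t-T-u)^+}\le6e\,\phi_i(u).$$
Here $V\le v$, and
$$\sqrt{bv}\le\sqrt{2/K}\,\min\{v,\sqrt{Kv}\},\qquad b\le(2/K)\min\{v,\sqrt{Kv}\}.$$
Lemmas 6, 3 and 2(a) now give
$$|\langle f,\xi_I\rangle|\le O\big(\alpha\sqrt{\ell/K}\big)\,C_T(f)\qquad\text{for all }f\in\mathbb R^{\mathcal T}.\tag{9}$$

*The pool offers enough capacity.* Put
$$s_j=T\sum_{i\text{ slow}}x_{ij},\qquad\hat s_j=T\sum_{i\text{ slow}}X_i(t)w_i(j)/\tau_i.$$
The vectors that have an adjustment form a polytope with support function $\gamma\hat C$, where
$$\hat C(f)=C_T(f)+\sum_j(\hat s_j-s_j)|f_j|.$$
Let $d_i(u)$ be the martingale increment of $X_i$ in slot $u$. By (7),
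$$X_i(u+1)\ge(1-3/\tau_i)X_i(u)+a_i/2+d_i(u),\qquad X_i(0)=a_i\tau_i+d_i(-1).$$
Iterating gives $\hat s_j\ge s_j/6+\zeta_j$, where
$$\zeta_j=\sum_{i\text{ slow}}\frac{Tw_i(j)}{\tau_i}\sum_{u=-1}^{t-1}(1-3/\tau_i)^{t-1-u}d_i(u).$$
For $S\in\mathcal S_T$, apply Lemma 6 to $\sum_{j\in S}\zeta_j$, with $P_0$ the set of slow types. The coefficients are at most $2e\,\phi_i(u)$. Moreover, $V\le D_T(S)$, and $b\le12D_T(S)/K$ by Lemma 3. Lemma 2(b) yields
$$\Big|\sum_j\zeta_j|f_j|\Big|\le O\big(\alpha\sqrt{\ell/K}\big)\,C_T(f)\qquad\text{for all }f.$$
Since $\sum_js_j|f_j|\le C_T(f)$, we obtain
$$\hat C(f)\ge\tfrac16C_T(f)+\sum_j\zeta_j|f_j|\ge\tfrac1{12}C_T(f).$$

A choice $K=O(\alpha^2\ell/\gamma^2)=O(K_\epsilon)$ justifies the last inequality. It also makes the right-hand side of (9) at most $\gamma\hat C(f)$ for every $f$. Hence $\xi_I$ has an adjustment. $\square$

### 4.4. Step 4: Accounting

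*Proof of Theorem 2.* By (6), a type-$i$ agent enters with probability at most $(1+\epsilon)a_i$ per slot. Given that it exits in a particular slot, its partner has type $j$ with probability at most $\frac{1+\epsilon}{1-\epsilon}w_i(j)$. Since $\sigma\le\delta$, match rates grow by a factor of at most $1+7\epsilon$. Replacing $\epsilon$ by $\epsilon/7$ proves the first claim.

For the second claim, let $r_{\rm tot}=\sum_ir_i$, measured in the original time units. An agent can remain unmatched in five ways.

1. *It is not the first arrival of its slot.* This happens at rate at most $\Lambda^2\delta/2\le\Lambda/\Delta\le2r_{\rm tot}$, by (4).
2. *It is discarded by the plan.* This happens at rate at most $\frac32r_{\rm tot}$, by (6).
3. *It meets a phantom, or is left in the final pool.* By (7) and (5), the expected number of such agents per epoch is at most $\frac{11}2\sum_ia_i\tau_i\le11K\sum_im_i$. An epoch lasts $H\delta\ge\Delta/\Lambda\ge1/\min_i\mu_i$. The rate is thus at most $11Kr_{\rm tot}$.
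4. *Its epoch aborts.* At most $H$ agents are considered per epoch. By Lemma 7, the rate is at most $\Delta^{-2}/\delta\le\Lambda/\Delta\le2r_{\rm tot}$.
5. *It abandons while in the pool, or is matched to an agent who did.* The pool evolves independently of the sojourn times. By (7), a type-$i$ agent stays in it for an expected time of at most $4\tau_i\delta$. Such abandonments occur at rate at most $6\mu_ia_i\tau_i\le12K\mu_im_i$, and each wastes at most one partner.

The total is $O(K)r_{\rm tot}$.

To execute the policy, it suffices to store the entries with $t<H$ and the total later mass of each schedule. Finding an adjustment is a maximum-flow computation (Appendix A.1). An epoch therefore takes $\mathrm{poly}(n,\Delta,1/\epsilon)$ arithmetic operations, and it contains at least $\Delta$ arrivals in expectation. $\square$

*Proof of Theorem 1.* We first explain how to optimize. The tests of Step 1 are drawn from a fixed finite system of linear inequalities that have polynomial encoding length and are implied by (3). Fix a target value $U$, and run the ellipsoid method on this system together with (1)–(2) and the bound $U$ on the objective (Grötschel et al. 1988). Use Theorem 2 as the separation oracle. Either some query yields a policy, or the method certifies that (FB) has no solution of value at most $U$. Binary search gives a roundable solution within $1+\epsilon$ of the LP optimum.

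Suppose that all penalties are equal. We multiply the penalty term of the objective by the factor $O(K_\epsilon)$ from Theorem 2. Lemma 1 then gives the second statement, after rescaling $\epsilon$.

For general penalties, group the types by the value of $\lfloor\log_2p_i+\beta\rfloor$, where $\beta$ is uniform on $[0,1)$. Types with zero penalty form a separate group and are discarded at no cost.

Take an optimal solution of (FB), and replace each match across groups by two abandonments. Within each group, the result is feasible: $\partial(f)$ is unchanged and the $m_i$ only increase. If $0<p_i\le p_j$, the two types are separated with probability at most
$$\min\{1,\log_2(p_j/p_i)\}\le2(1-p_i/p_j).$$
The expected added cost per unit of flow is at most $4(p_j-p_i)\le4c(i,j)$. If $p_i=0$, the added cost is $p_j\le c(i,j)$.

Thus, for one of the at most $n$ distinct groupings, the LP values of the groups sum to at most $5\,\mathrm{OPT}$. We try every grouping, keep the one with the smallest computed total, and run the policy of Theorem 2 separately on each group. Penalties within a group differ by a factor of at most two. The resulting cost is therefore $O(K_{1/2})$ times the computed total, which also serves as the estimate of $\mathrm{OPT}$. $\square$

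## 5. Negative Results

Theorem 1 cannot be improved to a constant-factor estimate, and it fails without Assumption 1, unless P = NP.

**Theorem 3.** *The following hold even for instances with matching costs in $\{0,\infty\}$ and $n\le\Delta\le\mathrm{poly}(n)$.*

*(a) With unit penalties, it is NP-hard to approximate $\mathrm{OPT}$ within $c_0\log n$, for some constant $c_0>0$.*

*(b) With penalties in $\{0,1\}$, it is NP-hard to approximate $\mathrm{OPT}$ within $\Delta^{1/8}$.*

The proof appears in Appendix B. In (a), the platform must keep a set cover in stock to serve impatient agents. In (b), a supply of patient agents with zero penalty pays for a cover up to a given size, so that any larger cover causes a disproportionate loss.

## 6. Concluding Remarks

Under Assumption 1, flow balance, availability and fluctuation constraints determine the optimal cost up to a polylogarithmic factor. For markets of polynomial thickness, the best ratio for estimating this cost lies between $\Omega(\log n)$ and $O(\log^5n)$, unless P = NP.

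*Open question 1: Sharp ratios.* We do not know the correct exponent, or whether the ratio must depend on $\Delta$. Theorem 3 uses non-metric costs. A constant ratio therefore remains possible for metric costs with heterogeneous patience.

*Open question 2: Simpler policies.* Our constants are large, and the online running time is polynomial in $\Delta$ rather than $\log\Delta$. It would be useful to attain a similar guarantee with a simple stationary rule.

## Appendix A: Additional Proofs

### A.1. Proof of Lemma 2

We use the following form of the theorem of Räcke (2008).

**Theorem.** *Given a connected undirected capacitated graph on $N$ vertices, one can compute in polynomial time a family of $\mathrm{poly}(N)$ vertex sets with the following property. Let $d$ be a demand vector summing to zero, with $|d(U)|\le\mathrm{cap}(U)$ for every set $U$ in the family, where $\mathrm{cap}(U)$ is the capacity of its cut. Then $d$ can be routed with congestion $\alpha=O(\log N)$.*

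The sets are those cut off by the edges of Räcke's decomposition trees. The hypothesis lets each tree route $d$ with congestion one, and his convex combination maps these routings back to the graph. For every potential $\varphi$ on the vertices, it follows that
$$|\langle d,\varphi\rangle|\le\alpha\sum_{\text{edges }vv'}\mathrm{cap}(vv')\,|\varphi_v-\varphi_{v'}|.\tag{10}$$

*(a)* Take vertices $i^+,i^-$ for each type, and a root $o$. Join each $i^\pm$ to $o$ with capacity $g_i>0$. For quick $i$ and each $j$, add edges $i^+j^-$ and $i^-j^+$, each of capacity $Tx_{ij}$.

For each set $U$ in Räcke's family, complemented if necessary to exclude $o$, put into $\mathcal F_T$ the vector $f_i=\mathbf 1_U(i^+)-\mathbf 1_U(i^-)$. The triangle inequality gives $C_T(f)\le\mathrm{cap}(U)$. The demand $d(i^\pm)=\pm\xi_i$, $d(o)=0$ satisfies $d(U)=\langle f,\xi\rangle$, so the theorem applies. Inequality (10) with $\varphi(i^\pm)=\pm f_i$ and $\varphi(o)=0$ proves the claim.

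The same graph is used to find adjustments. Replace $g_j$ by $g_j+\hat s_j-s_j$, and multiply all capacities by $\gamma$. A routing of $d$, antisymmetrized over the two copies of each edge, gives an adjustment of $\xi$, and conversely.

*(b)* Use the graph on $\mathcal T\cup\{o\}$ with edges $jo$ of capacity $g_j$ and, for quick $i$, edges $ij$ of capacity $Tx_{ij}$. The cut of $S\subseteq\mathcal T$ has capacity $D_T(S)$. Let $\mathcal S_T$ be Räcke's family, again excluding $o$. Apply (10) to the demand $\zeta$, balanced at $o$, with $\varphi_j=|f_j|$ and $\varphi_o=0$. The claim follows from $\big||f_i|-|f_j|\big|\le|f_i+f_j|$. $\square$

### A.2. Proof of Lemma 4

Write $\psi=\psi_I$. First add $R_j\psi(t)$ to $r_j(t)$, which is a relative change of at most $\gamma$.

Next fix $(i,j)$, and abbreviate $x=x_{ij}$, $\tau=\tau_i$, $A=A_{ij}$ and $B=B_{ij}$. We must add $A\psi$ to the planned entries and $B\psi$ to the planned exits. At ages $1\le t-s\le6\tau$, the nominal value of $y_{ij}(s,t)$ is at least $4^{-6}x/\tau$. At these ages, it suffices to bound each change by $O(\gamma x/\tau)$.

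*Case 1: $i$ is slow.* For the entries, add $A\psi(s)/\tau$ to $y_{ij}(s,t)$ for all $t\in[u+5T,u+5T+\tau)$. The entry probability in slot $s$ increases by $A\psi(s)$. Exits do not change, because $\psi$ sums to zero. Each change is at most $\gamma x/\tau$ and occurs at an age of at most $6\tau$.

For the exits, note that $B=0$ if $X_i(u)=0$. Otherwise, for each type-$i$ agent $\omega$ in the pool, add $M_\omega B\psi(t)/X_i(u)$ to $y_\omega(j,t)$. This preserves $M_\omega$ and adds $B\psi(t)$ to $\sum_\omega q_\omega(j,t)$.

Each such change is at most $\gamma M_\omega w_i(j)/\tau$. By (6), this is at most $\frac32\gamma$ times the nominal value of $y_\omega(j,u)$. Since $t-u\le5\tau$, it is $O(\gamma)$ times the nominal value of $y_\omega(j,t)$.

The first modification concerns $s\in[u,u+5T)$, and the second concerns $t\in[u,u+5T)$. Each therefore affects a given entry for at most five intervals of length $T$.

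*Case 2: $i$ is quick.* Here $|A|,|B|\le2\gamma Tx$ and $|A-B|\le2\gamma\tau x$. First add $A\psi(s)/\tau$ to $y_{ij}(s,t)$ for $s<t\le s+\tau$. This gives the desired entries, and it adds $A\bar\psi$ to the exits, where
$$\bar\psi(t)=\frac1\tau\sum_{d=1}^\tau\psi(t-d).$$

It remains to add $h=B\psi-A\bar\psi$ to the exits without changing the entries. Let $G$, $\Psi$ and $\bar\Psi$ be the partial sums of $h$, $\psi$ and $\bar\psi$. Then $|h|\le4\gamma x$. Since $|\Psi|\le1$ and $|\Psi-\bar\Psi|\le\tau/T$, we also have
$$|G|=|(B-A)\Psi+A(\Psi-\bar\Psi)|\le4\gamma\tau x.$$
Both $h$ and $G$ vanish outside $[u+T-1,u+6T)$.

For $k\ge-1$, let $W_k$ be the block of $\tau$ slots starting at $u+T-1+k\tau$. Let $G_k$ be the value of $G$ at the last slot of $W_k$, so that $G_{-1}=0$. For $k\ge0$, define
$$h_k=\Big(h+\frac{G_{k-1}}\tau\Big)\mathbf 1_{W_k}-\frac{G_k}\tau\mathbf 1_{W_{k+1}}.$$
Each $h_k$ sums to zero, $\sum_kh_k=h$, and $|h_k|\le8\gamma x$.

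For every $s\in W_{k-1}$, add $h_k(t)/\tau$ to $y_{ij}(s,t)$. Entries are unchanged, and exits increase by $h$. The ages involved lie in $[1,3\tau]$.

Since $\tau\le T-1$, all modifications in this case concern $s\in[u,u+6T)$. They therefore involve only agents who have not yet arrived, and they affect a given entry for at most six intervals of length $T$. $\square$

### A.3. Proof of Lemma 6

We may assume $bV>0$. Fix $0<\beta\le1/(8b)$, and let $\kappa=8\beta^2b\le\beta$. Let $N_u$ be the partial sum of $N$ through slot $u$, and define
$$W_u=\beta N_u+\kappa\sum_iX_i(u+1)\phi_i(u).$$
We freeze this process if the policy aborts. The second term gives each waiting agent a budget that pays for the variance of its exit.

For an event $E$ of slot $u$ concerning type $i$, put $\nu_E=\beta z_E\pm\kappa\phi_i(u)$. The sign is $+$ for an entry and $-$ for an exit. Then $|\nu_E|\le2\beta\phi_i(u)\le1/4$, and so
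$$e^{\nu_E}-1-\beta z_E\le\pm\kappa\phi_i(u)+\nu_E^2\le\big(\pm1+\tfrac12\big)\kappa\phi_i(u).$$
For mutually exclusive events, and also for independent events,
$$\log\mathbb E\exp\Big(\sum_E\nu_E\mathbf 1_E\Big)\le\sum_EP(E)(e^{\nu_E}-1).$$
Moreover, $\phi_i(u)-\phi_i(u-1)\le\phi_i(u)/(12\tau_i)$. Using (7), we obtain for $u\ge0$
$$\log\mathbb E\big[e^{W_u-W_{u-1}}\mid\text{past}\big]\le\kappa\sum_i\phi_i(u)\Big(\frac{X_i(u)}{12\tau_i}-\frac{X_i(u)}{6\tau_i}+\frac94a_i\Big)\le\frac94\kappa\sum_ia_i\phi_i(u).$$
The phantoms contribute
$$\log\mathbb Ee^{W_{-1}}\le\tfrac32\kappa\sum_ia_i\tau_i\phi_i(-1)\le\tfrac32\kappa V.$$
Since $\sum_{u<t}\sum_ia_i\phi_i(u)\le12V$, we conclude that
$$\log\mathbb Ee^{W_{t-1}}\le29\kappa V=232\beta^2bV.$$

If all slots before $t$ are played, then $W_{t-1}\ge\beta N$. By Markov's inequality, $N\le\ell/\beta+232\beta bV$ on this event, except with probability $e^{-\ell}$. Choose $\beta=\min\{1/(8b),\sqrt{\ell/(bV)}\}$, and repeat the argument for $-N$. $\square$

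## Appendix B: Proof of Theorem 3

Take a set cover instance with $N$ elements, $M$ sets and optimum $k^*$. Put $n_0=N+M+2$, $\mu=n_0^{-30}$ and $\nu=2M\mu$. We create the following types:

- one type per set, with arrival rate $1$ and abandonment rate $\mu$;
- one type per element, with arrival rate $\nu$ and abandonment rate equal to the total arrival rate $\Lambda$;
- a *hub* type, with arrival rate $\lambda_0=M/\mu$ and abandonment rate $\mu$.

A set type can be matched at zero cost with its elements and with the hub. Other matches have infinite cost unless stated below.

*A lower bound for all policies.* Suppose that the set agents present form a cover. Then they abandon at a total rate of at least $\mu k^*$.

Otherwise, some element is uncovered. An arrival of that element abandons before the next arrival with probability $1/2$, and it cannot be matched in the meantime. Such losses occur at rate at least $\nu/2\ge\mu k^*$. Hence, under every policy,
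$$\text{set agents and element agents together abandon at rate at least }\mu k^*.\tag{11}$$

*A reserve policy.* Fix a minimum cover, and assign each element to one of its sets. Keep one reserve agent for each set of the cover, refilled by the next arrival of that type. An element is matched on arrival with its reserve if possible, and is discarded otherwise.

A reserve is empty with stationary probability at most $N\nu+\mu$. Elements are therefore lost at rate at most
$$N\nu(N\nu+\mu)\le6N^2M^2\mu^2.$$
All other set agents wait as *surplus*, and an arriving hub takes a surplus agent whenever there is one. The number $Z$ of surplus agents is dominated by an M/M/1 queue with load $\mu$, so $\mathbb EZ\le2\mu$.

*(a)* Use unit penalties, and let hubs match each other at zero cost. A hub that finds no surplus agent is matched with a waiting hub, or waits if there is none. At most one hub waits at any time. Together with (11), this gives
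$$\mu k^*\le\mathrm{OPT}\le\mu(k^*+2).$$
Set cover is NP-hard to approximate within $\Omega(\log N)$ on instances with $M\le\mathrm{poly}(N)$ (Dinur and Steurer 2014). This proves (a).

*(b)* It is NP-hard to distinguish $k^*\le k$ from $k^*\ge k+2$, as one sees by taking two disjoint copies of an instance. We may assume $k\le M$.

Do not allow hubs to match each other. Add a *backup* type that matches only hubs, at zero cost. Its abandonment rate is $\mu^5$, and its arrival rate is
$$\lambda_b=\lambda_0+N\nu-M+\mu(k+1).$$
Call set and backup agents *suppliers*, and give them penalty $0$. Hubs and elements have penalty $1$. Every match contains exactly one supplier, and suppliers arrive faster than the other agents by exactly $\mu(k+1)$.

Suppose that $k^*\ge k+2$. Let $R$ be the cost rate of a policy and $R_s$ the abandonment rate of set agents, along a sequence of horizons on which both converge. Flow balance gives $R\ge R_s-\mu(k+1)$. Inequality (11) gives $R+R_s\ge\mu(k+2)$. Hence $R\ge\mu/2$.

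Suppose now that $k^*\le k$. Use the reserve policy. A hub that finds no surplus agent takes a backup, and is discarded if there is none. In stationarity, let $Q$ be the number of waiting suppliers, and let $Y$ be the number of surplus and backup agents.

The count $Q$ increases at rate $U=M+\lambda_b$. It decreases at a state-dependent rate
$$d\le\lambda_0\mathbf 1\{Y>0\}+N\nu+\mu(k+Z)+\mu^5Q.$$
Let $B=\mu^{-4}$ and $h(q)=(1-q/B)^+$. Balance between consecutive values of $Q$ gives $\mathbb Ed=U$ and $U\,\mathbb Eh(Q)=\mathbb E[d\,h(Q-1)]$. Therefore
$$\mathbb E[(U-d)h(Q)]\le U/B.$$
When $Q\le B$, we have $U-d\ge\lambda_0\mathbf 1\{Y=0\}-\mu Z$. When $Y=0$, we have $Q\le k$ and so $h(Q)\ge1/2$. It follows that hubs are lost at rate
$$\lambda_0\Pr[Y=0]\le2U/B+2\mu\,\mathbb EZ=O(\mu^2).$$
Adding the lost elements gives $\mathrm{OPT}=O(n_0^4\mu^2)$.

The two cases differ by a factor $\Omega(n_0^{26})$, while $\Delta=O(n_0^{181})$. For large $n_0$, this factor exceeds $\Delta^{1/8}$. $\square$
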